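\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}

\title{Mean-field FBSDE driven by a fractional Brownian motion:\\
the sharp horizon for order-preserving coefficients\\ and a related mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coupled mean-field forward-backward SDEs with an additive common
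fractional noise of Hurst parameter $H\neq1/2$. The coefficients are Lipschitz and
order preserving, and the drift is bounded in the backward variable and has mean
reversion at most $\lambda$. We prove existence and uniqueness on $[0,T]$ whenever
$\lambda T<\ell_H$, however strong the coupling. The constant $\ell_H$ is infinite for
$H>1/2$ and finite for $H<1/2$. It is sharp: for $\lambda T>\ell_H$ some such system
has a continuum of solutions. For scalar equations without mean-field term no
monotonicity in the backward variable is needed, and all of them are solvable if and
only if $\lambda T<\ell_H$. Without the order assumptions, existence can fail for every
$H\ne1/2$ and $T>0$, even when the noise is non-degenerate. The same threshold governs
uniqueness of equilibria in a class of mean-field games with strategic
complementarities.
\end{abstract}

\section{Introduction}

The subject of this paper is the mean-field forward-backward stochastic differential
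equation (FBSDE)
\begin{equation}\label{eq:main}
\left\{\begin{aligned}
X_t&=\zeta_t+\int_0^t b(s,X_s,Y_s,\mu_s)\,\d s+\one B^H_t,\\
Y_t&=\E\Big[g(X_T,\nu_T)+\int_t^T f(s,X_s,Y_s,\mu_s)\,\d s\,\Big|\,\F_t\Big].
\end{aligned}\right.
\end{equation}
Here $(X,Y)$ takes values in $\R^d\times\R^m$, $B^H$ is a one-dimensional fractional
Brownian motion with $H\ne1/2$, and $\one=(1,\dots,1)^\top$. The process $\zeta$ contains the
initial condition and any individual noise, and $\mu_t$, $\nu_t$ are the laws of
$(X_t,Y_t)$ and of $X_t$ given $B^H$. We ask on which time intervals \eqref{eq:main} is
well posed.

Buckdahn and Jing \cite{BJ} met systems of this type, with unconditional laws and
$H>1/2$, in their maximum principle for mean-field control. The forward equation is
driven by $B^H$ and the backward one by the underlying Brownian motion. They solved a
special system on a small time interval and left the general question for later work.

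For Brownian noise there are two classical routes beyond small time. One is the
monotonicity method of Peng and Wu \cite{PW}, which corresponds to convex control
problems. The other is regularisation by the noise. By Ma et al.\ \cite{MPY} and Delarue
\cite{De02}, a non-degenerate Markovian FBSDE with bounded Lipschitz coefficients is
well posed on every interval. This gives existence for mean-field FBSDEs (Carmona and
Delarue \cite{CD}) and uniqueness for linear-quadratic games with common noise (Foguen
Tchuendom \cite{FT}). For order-preserving mean-field games, minimal and maximal
solutions were constructed by Dianetti \cite{Di} and by Mou and Zhang \cite{MZ}. The idea
that aggregate Brownian shocks can select one equilibrium under such complementarities
goes back to the two-action models of Frankel and Pauzner \cite{FP} and Burdzy et al.\
\cite{BFP}.

For equations with memory, the first route has been followed for Volterra systems and for
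linear-quadratic games, see Li et al.\ \cite{LWY} and Fontana et al.\ \cite{FMP}. The second
rests on estimates for a parabolic PDE, which are not available for $B^H$. For
forward equations fractional noise does regularise, and more so as $H$ decreases (see
Galeati and Gerencs\'er \cite{GG}). We show that for order-preserving FBSDEs the picture is
reversed.

Let $\d O_t=-\lambda O_t\,\d t+\d B^H_t$, $O_0=0$, and write $O_T$ as a Wiener integral with respect to
the underlying Brownian motion. The integrand is strictly positive exactly when
$\lambda T<\ell_H$, where $\ell_H=\infty$ for $H>1/2$ and $0<\ell_H<\infty$ for $H<1/2$. Assume that the
coefficients are Lipschitz, and that $b$ is bounded in the backward variable and has mean
reversion at most $\lambda$. We prove the following.
\begin{itemize}
\item If $\lambda T<\ell_H$, then \eqref{eq:main} has exactly one solution for all order-preserving
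coefficients, in any dimension. In the scalar case without mean-field term it suffices
that $f$ and $g$ be nondecreasing in $x$ (Theorem \ref{thm:main}). The horizon does not
depend on the strength of the coupling.
\item If $\lambda T\ge\ell_H$, one of these scalar equations has no solution for any initial
value (Theorem \ref{thm:nonex}). If $\lambda T>\ell_H$, an order-preserving one has a continuum
of solutions for every initial value (Theorem \ref{thm:nonuniq}).
\item For every $H\ne1/2$ and $T>0$ there is an equation with identity noise matrix, linear
drift and bounded terminal function which has no solution, although it is well posed
for Brownian noise (Theorem \ref{thm:nonex} and Remark \ref{rem:BM}).
\end{itemize}
For $H>1/2$ we deduce existence on every interval for scalar systems with unconditional
laws and a law-dependent noise coefficient, as in the dynamics of \cite{BJ}. Here $f,g$ are
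nondecreasing in $x$, the dependence on the law is bounded and the noise coefficient is bounded away
from zero (Theorem \ref{thm:uncond}). We also show that $\ell_H$ is the uniqueness threshold for
mean-field games with linear dynamics, bounded controls, quadratic control cost and
nondecreasing marginal rewards (Theorem \ref{thm:game}).

The positive results rest on one observation. The sensitivity of $Y_t$ to the future noise
path is a measure on $[t,T]$, and the order assumptions make it nonnegative. Its total mass
is the gradient that has to be bounded. Its integral against the kernel of the noise is the
martingale integrand $Z_t$, which is controlled a priori. So a positive kernel bounds the
gradient. At a zero of the kernel, on the other hand, a shock can form.

Section 2 collects the facts needed on $B^H$ and on finite systems. Well-posedness is
proved in Section 3 and its sharpness in Section 4. Section 5 treats the game.

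\section{Preliminaries}

\subsection{Fractional Brownian Motion}
Fix $T>0$, $\lambda\ge0$ and $H\in(0,1)\setminus\{1/2\}$, and put $\alpha=|H-1/2|$. We use the
representation $B^H_t=\int_0^tK_H(t,s)\,\d W_s$, where the Brownian motion $W$ generates the same
filtration as $B^H$. For a Lipschitz function $M$ one has (see \cite[Section 5.1]{Nu})
\[
\int_0^tM(s)\,\d B^H_s=\int_0^tK^M(t,s)\,\d W_s,
\]
where, with a constant $c_H>0$,
\begin{align}
K^M(t,s)&=c_Hs^{-\alpha}\int_s^tM(u)u^{\alpha}(u-s)^{\alpha-1}\d u,&&H>1/2,\label{eq:K+}\\
K^M(t,s)&=c_Hs^{\alpha}\Big(\frac{t^{-\alpha}M(t)}{(t-s)^{\alpha}}
-\int_s^t\frac{(u^{-\alpha}M(u))'}{(u-s)^{\alpha}}\,\d u\Big),&&H<1/2.\label{eq:K-}
\end{align}
The kernel $K_H$ is the case $M=1$, and \eqref{eq:K+} holds for all bounded Borel $M$. If $M$
is entire, the substitution $u=s+v(T-s)$ shows that $K^M(T,\cdot)$ is real analytic on $(0,T)$.

Let $H<1/2$. From \eqref{eq:K-} we get
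\begin{equation}\label{eq:dK}
\begin{aligned}
\partial_tK^M(t,s)&=-\alpha c_HM(t)(s/t)^\alpha(t-s)^{-1-\alpha},\\
K^M(t,s)&=M(s)K_H(t,s)+\int_s^t(M(u)-M(s))\,\partial_uK_H(u,s)\,\d u .
\end{aligned}
\end{equation}
The last integral is bounded, and $K_H(t,s)\ge K_H(\infty,s)=cs^{-\alpha}$ with $c>0$. Hence,
if $M>0$ on $[0,T]$, then $K^M(T,s)\to+\infty$ as $s\downarrow0$ and as $s\uparrow T$.

\subsection{The Critical Constant}
For $H>1/2$ we set $\ell_H=\infty$. For $H<1/2$ and $\ell\ge0$, let
\[
k_\ell(s)=K_H(1,s)-\alpha c_H\int_s^1\frac{e^{\ell(u-s)}-1}{(u-s)^{1+\alpha}}\Big(\frac su\Big)^\alpha\d u,
\qquad 0<s<1 .
\]
This function tends to $+\infty$ at both ends, so it attains its minimum. The derivative
$\partial_\ell k_\ell(s)$ is negative and locally bounded in $\ell$, uniformly in $s$. Thus $\min k_\ell$ is
continuous and strictly decreasing in $\ell$. It is positive at $\ell=0$ and tends to $-\infty$. We define
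\[
\ell_H\in(0,\infty)\quad\text{by}\quad \min_{0<s<1}k_{\ell_H}(s)=0 .
\]

Section 3 uses only the following property of a Borel kernel $K(t,s)$, $0<s<t\le T$.

\smallskip
\textbf{(K)} $\sup_t\int_0^tK(t,s)^2\d s<\infty$, the process $\int_0^tK(t,s)\,\d W_s$ is continuous, and
$c_\tau:=\inf\{K(t,s):t-s\ge\tau\}>0$ for every $\tau\in(0,T)$.

\begin{lemma}\label{lem:kernel}
Let $M(t)=e^{\lambda t}$. If $\lambda T<\ell_H$, then $K^M$ satisfies (K). If $\lambda T\ge\ell_H$, then
$K^M(T,\cdot)$ has a zero in $(0,T)$, and if $\lambda T>\ell_H$ it takes negative values.
\end{lemma}
\begin{proof}
For $H>1/2$, \eqref{eq:K+} gives $K^M(t,s)\ge c_H(t-s)^\alpha/\alpha$. For $H<1/2$, \eqref{eq:dK} and
scaling give $K^M(t,s)\ge K^M(T,s)=e^{\lambda s}T^{-\alpha}k_{\lambda T}(s/T)$.
\end{proof}

\subsection{Laws and Order}
We work on the canonical space of $W$, of a further Brownian motion $W^1$ of any dimension and of an
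initial random variable $\xi$, all three independent. Their augmented filtration is $(\F_t)$,
and $\E_t=\E[\,\cdot\,|\F_t]$. All martingales are continuous. The process $\zeta$ is continuous,
adapted to the filtration of $(\xi,W^1)$, and $\E\sup_t|\zeta_t|^2<\infty$. It may be constant.

A \emph{solution} of an FBSDE is a continuous adapted pair $(X,Y)$ which satisfies the equations
and $\E\sup_t(|X_t|^2+|Y_t|^2)<\infty$. We denote by $Z$ the integrand of $\d W$ in the martingale
part of $Y$.

We write $|\cdot|$ and $|\cdot|_\infty$ for the $\ell^1$ and maximum norms, $W_1$ for the Wasserstein metric of order
one, and $\one$ for a column of ones of any length. Vectors and matrices are ordered entrywise.
For laws, $\mu\le\mu'$ means that they are the laws of some random vectors $\eta\le\eta'$.

\subsection{Finite Systems}
Let $R$ be a continuous adapted process with $\E\sup_t|R_t|^2<\infty$. Consider, on $[t,T]$, the
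finite-dimensional system
\begin{equation}\label{eq:finite}
X_s=\eta+\int_t^s\mathbf b(r,X_r,Y_r)\,\d r+R_s-R_t,\qquad
Y_s=\E_s\Big[\mathbf g(X_T)+\int_s^T\mathbf f(r,X_r,Y_r)\,\d r\Big].
\end{equation}
Its coefficients are bounded at the origin and $L$-Lipschitz for some norms $\|\cdot\|$.

\begin{definition}
The interval $[t_0,T]$ is \emph{$\Gamma$-regular} if, for all $t\in[t_0,T]$ and $\eta\in L^2(\F_t)$,
\eqref{eq:finite} has a unique solution, and $U_t(\eta):=Y_t$ satisfies
$\|U_t(\eta)-U_t(\eta')\|\le\Gamma\|\eta-\eta'\|$ a.s.
\end{definition}

The next lemma is a form of the decoupling field method of \cite{De02,MWZZ}. We prove it
because we need constants which do not depend on the dimension. A solution \emph{with errors}
$\varrho=(\varrho^b,\varrho^f,\varrho^g)$ is a solution of \eqref{eq:finite} with these square integrable adapted terms added to
$\mathbf b,\mathbf f,\mathbf g$. We put $E_s=\|\varrho^g\|+\int_s^T(\|\varrho^b_r\|+\|\varrho^f_r\|)\,\d r$.

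\begin{lemma}\label{lem:local}
Let $[t_0,T]$ be $\Gamma$-regular. There are $\delta,C>0$, depending only on $L,\Gamma,T$, such that:
\begin{itemize}
\item[(i)] $[(t_0-\delta)^+,T]$ is $C$-regular;
\item[(ii)] if $(X,Y)$ is a solution and $(X',Y')$ a solution with errors on $[t,T]\subset[t_0,T]$, then
\begin{equation}\label{eq:stab}
\|Y'_s-Y_s\|\le\Gamma\|X'_s-X_s\|+C\,\E_s[E_s],\qquad s\in[t,T].
\end{equation}
Moreover, for $p=1$ and $p=\infty$, the $L^p(\Omega)$-norm of $\|X_s'-X_s\|+\|Y_s'-Y_s\|$ is at most $C$ times that of
$\|X'_t-X_t\|+E_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $C_0=1+(\Gamma+L)e^L$ and take $\delta\le1$ with $C_0L\delta\le1/2$. Let $s'\ge t_0$ and $0\le s'-s\le\delta$.
Consider on $[s,s']$ the system with terminal condition $Y_{s'}=U_{s'}(X_{s'})$. Compare a solution with a
solution with errors, whose total size on $[s,s']$, terminal error included, is $E$. Gronwall's inequality
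for the forward equation gives, for the differences,
\[
\|\Delta Y_r\|\le C_0\,\E_r\Big[\|\Delta X_s\|+E+L\int_s^{s'}\|\Delta Y_u\|\,\d u\Big],\qquad r\in[s,s'].
\]
Integrating in $r$ and applying $\E_s$, we get
\begin{equation}\label{eq:onestep}
\|\Delta Y_s\|\le2C_0\big(\|\Delta X_s\|+\E_s[E]\big).
\end{equation}
The same computation shows that the Picard map, which solves the forward equation for given $Y$ and
then evaluates the right side of the backward one, is a contraction in $L^2(\d r\otimes\d\PP)$. Taking $s'=t_0$ and
concatenating gives (i).

For (ii), let $D_s=\|Y'_s-U_s(X'_s)\|$. Comparing with the solution started from $X'_s$ at time $s$,
\eqref{eq:onestep} gives $D_s\le2C_0\E_s[D_{s'}+E_s-E_{s'}]$. As $D_T=E_T$, finitely many iterations yield
\eqref{eq:stab}. The last claim follows from \eqref{eq:stab}, the forward equation and Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lem:khas}
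Let $w,V$ be bounded nonnegative progressive processes on $[t_0,T]$, and let $A>0$ be such that, for all $t$,
\[
w_t\le A+A\,\E_t\int_t^TV_sw_s\,\d s,\qquad \E_t\int_t^TV_s^2\,\d s\le A .
\]
Then $w_t\le2Ae^{A^3T/2}$.
\end{lemma}
\begin{proof}
Iterating the first inequality gives $w_t\le A\,\E_t\exp(A\int_t^TV_s\,\d s)$. Iterating the second gives
$\E_t(\int_t^TV_s^2\d s)^n\le n!A^n$, as in Khasminskii's lemma. Now use $AV\le V^2/(2A)+A^3/2$.
\end{proof}

\section{Mean-field FBSDE driven by fractional Brownian motion}

We make the following assumptions on the Borel functions $b,f,g$ in \eqref{eq:main}, with a constant $L\geq 1$.

\smallskip
\textbf{(H1)} $b,f,g$ are $L$-Lipschitz in $x$, $y$ and the law (for $W_1$), and bounded by $L$ at
$(0,0,\delta_0)$. Moreover, $|b(t,x,y,\mu)-b(t,x,y',\mu')|\le L$ whenever $\mu$ and $\mu'$ have the same $x$-marginal.

\smallskip
\textbf{(H2)} One of the following holds:
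\begin{itemize}
\item[(a)] $b+\lambda x$, $f+Ly$ and $g$ are nondecreasing in $x$, $y$ and the law;
\item[(b)] $d=m=1$, there is no dependence on the law, and $b+\lambda x$, $f$, $g$ are nondecreasing in $x$.
\end{itemize}

We call the coefficients \emph{order preserving} in case (a). This is the type of condition used in \cite{Di,MZ}.
If $Y$ is a priori bounded, the last part of (H1) can be arranged by truncating the coordinates of $y$, which
preserves (H2). Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that (H1) and (H2) hold and that $\lambda T<\ell_H$. Then \eqref{eq:main} has exactly one solution. In
particular, this is so for every $T$ when $H>1/2$.
\end{theorem}

We first replace $(X_t,Y_t)$ by $(e^{\lambda t}X_t,e^{-Lt}Y_t)$. Up to positive factors and a rescaling of the arguments,
$b$ and $f$ become $b+\lambda x$ and $f+Ly$, and (H1) still holds with a larger $L$. The process $\zeta_t$ becomes
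$e^{\lambda t}\zeta_t-\lambda\int_0^te^{\lambda s}\zeta_s\,\d s$, and $B^H_t$ becomes $\int_0^te^{\lambda s}\d B^H_s$.
So, by Lemma \ref{lem:kernel}, we may assume that
\begin{equation}\label{eq:reduced}
\begin{gathered}
b,f,g\text{ themselves have the monotonicity properties in (H2),}\\
B^H_t\text{ is replaced by }\textstyle\int_0^tK(t,s)\,\d W_s,\text{ where $K$ satisfies (K).}
\end{gathered}
\end{equation}

Next we introduce $N$ particles, with $N=1$ in case (b). Take $N$ independent copies of $(\xi,W^1)$, with the
corresponding $\zeta^i$ and the filtration they generate together with $W$. Put
$R^i_t=\zeta^i_t+\one\int_0^tK(t,s)\,\d W_s$ and
\[
\mathbf b^i(t,\mathbf x,\mathbf y)=b\Big(t,x^i,y^i,\frac1N\sum_j\delta_{(x^j,y^j)}\Big),\qquad i=1,\dots,N,
\]
and define $\mathbf f,\mathbf g$ likewise. These functions are $2L$-Lipschitz for the norm
$\|\mathbf x\|=N^{-1}\sum_i|x^i|$. We mollify them in $(\mathbf x,\mathbf y)$, changing them by at most $\ep\le 1$
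in this norm, and keep the notation. They then have bounded second derivatives, and:
\begin{itemize}
\item the entries of their Jacobian matrices are bounded by $2L$ in the $N$ diagonal blocks and by $L/N$ elsewhere;
\item these entries are nonnegative, except possibly for the $y$-derivatives in case (b);
\item $|\mathbf b(t,\mathbf x,\mathbf y)-\mathbf b(t,\mathbf x,0)|_\infty\le L$.
\end{itemize}
Let $\bar K(r)=K(T,r)+\int_r^TK(s,r)\,\d s$, which is square integrable by (K). Below, $C$ depends only on
$L,T,d,m$ and the bounds in (K). Constants $C'$ may also depend on $N$, the mollifier and $\Gamma$.

\begin{proposition}\label{prop:key}
Under (H1) and \eqref{eq:reduced}, there is $\Gamma_*$, depending on the same quantities as $C$, such that $[0,T]$ is
$\Gamma_*$-regular for the mollified particle system \eqref{eq:finite}. For deterministic initial values,
$|Z_r|_\infty\le C\bar K(r)$.
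\end{proposition}

\begin{proof}
The interval $[T,T]$ is $2L$-regular. By Lemma \ref{lem:local}(i), it suffices to show that an interval $[t_0,T]$ which is
$\Gamma$-regular for some $\Gamma$ is $\Gamma_*$-regular. Fix $t_1\in[t_0,T]$, and let $(X,Y)$ be the solution on
$[t_1,T]$ with a deterministic initial value $\mathbf x$. We write $b_x,b_y,f_x,f_y,g_x$ for the Jacobian
matrices of $\mathbf b,\mathbf f,\mathbf g$ along it. The proof has six steps.

\smallskip
\textbf{Step 1. Malliavin derivatives.} For $h\in L^2(0,T)$ let $\T_h$ be the shift
$W\mapsto W+\int_0^\cdot h_r\,\d r$. It changes $R$ by a deterministic function bounded by $C\|h\|_{L^2}$.
Fix $s\ge t_1$ and put $h^s=h1_{[0,s]}$. The shift $\T_{h^s}$ commutes with $\E_r$ for $r\ge s$, and acts on
$\F_s$-measurable variables as $\T_h$ does. So, on $[s,T]$, the pair
\[
\big(X\circ\T_{h^s}-(R\circ\T_{h^s}-R),\ Y\circ\T_{h^s}\big)
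\]
is a solution with errors bounded by $C\|h\|_{L^2}$. It is square integrable, because $|X_r|$ and $|Y_r|$ are bounded
by a multiple of $\E_r[1+\sup|R|]$. By \eqref{eq:stab},
\[
\|Y_s\circ\T_h-Y_s\|\le\Gamma\|X_s\circ\T_h-X_s\|+C'\|h\|_{L^2}.
\]
The forward equation and Gronwall's inequality now bound both differences by $C'\|h\|_{L^2}$. A functional with this
property has a Malliavin derivative $D$ with respect to $W$, of $L^2(0,T)$-norm at most $C'$ \cite{ES}. We may therefore
differentiate \eqref{eq:finite}. Consider the linear system
\begin{equation}\label{eq:lin}
\dot p_s=b_xp_s+b_yq_s+\varrho^b_s,\qquad
q_s=\E_s\Big[g_xp_T+\varrho^g+\int_s^T(f_xp_u+f_yq_u+\varrho^f_u)\,\d u\Big].
\end{equation}
For a.e.\ $r>t_1$, it is solved on $[r,T]$ by $p_s=D_rX_s-K(s,r)\one$ and $q_s=D_rY_s$, with
\begin{equation}\label{eq:forcing}
p_r=0,\qquad\varrho^b_s=K(s,r)b_x\one,\qquad\varrho^f_s=K(s,r)f_x\one,\qquad\varrho^g=K(T,r)g_x\one .
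\end{equation}
By the Clark--Ocone formula, $Z_r=q_r$.

\smallskip
\textbf{Step 2. The Riccati equation.} As in \cite{MWZZ}, consider the matrix equation
\begin{equation}\label{eq:ric}
\gamma_t=\E_t\Big[g_x+\int_t^T(f_x+f_y\gamma_s+\gamma_sb_x+\gamma_sb_y\gamma_s)\,\d s\Big].
\end{equation}
Picard iteration gives a bounded solution near $T$, which extends backwards as long as it stays bounded. In Steps
2--5 we work on any interval $[t_2,T]\subset[t_1,T]$ on which it is bounded. We have $\gamma\ge0$. In case (a) the
Picard iterates are nonnegative. In case (b), $\gamma$ solves a scalar linear equation with data $f_x,g_x\ge0$.

Define $\Psi$ by $\partial_s\Psi_{t,s}=\Psi_{t,s}(f_y+\gamma_sb_y)$, $\Psi_{t,t}=I$. In both cases $\Psi\ge0$.
For a solution of \eqref{eq:lin}, the process $q-\gamma p$ has drift
$-(f_y+\gamma b_y)(q-\gamma p)-\varrho^f-\gamma\varrho^b$. Hence
\begin{equation}\label{eq:duhamel}
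q_t-\gamma_tp_t=\E_t\Big[\Psi_{t,T}\varrho^g+\int_t^T\Psi_{t,s}(\varrho^f_s+\gamma_s\varrho^b_s)\,\d s\Big].
\end{equation}
Let $v=\gamma\one$ be the vector of row sums, and define a nonnegative vector measure on $[t,T]$ by
\[
\theta_t(\d s)=\E_t\big[\Psi_{t,s}(f_x+\gamma_sb_x)\one\big]\,\d s+\E_t\big[\Psi_{t,T}g_x\one\big]\,\delta_T(\d s).
\]
Then
\begin{equation}\label{eq:two}
Z_t=\int_{[t,T]}K(s,t)\,\theta_t(\d s)\quad\text{for a.e.\ }t,\qquad\qquad
\E_t[\Psi_{t,s}v_s]=\theta_t([s,T]).
\end{equation}
The first identity is \eqref{eq:duhamel} with the data \eqref{eq:forcing}. The second holds because, by \eqref{eq:ric},
$s\mapsto\Psi_{t,s}v_s$ has drift $-\Psi_{t,s}(f_x+\gamma_sb_x)\one$. In particular, $\theta_t$ has total mass $v_t$.

\smallskip
\textbf{Step 3. $Z$ dominates the row sums.} By \eqref{eq:two}, $\E_t[\Psi_{t,s}v_s]\le v_t$. The Jacobians have
absolute row sums at most $C$, so $\partial_s\Psi_{t,s}\one\le C\Psi_{t,s}(\one+v_s)$. Gronwall's inequality, applied to
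each coordinate, yields
\begin{equation}\label{eq:Psi}
\E_t[\Psi_{t,s}(\one+v_s)]\le C(\one+v_t).
\end{equation}
Therefore the density of $\theta_t$ is at most $C(\one+v_t)$. For a small $\tau>0$ we get
$\theta_t([t,t+\tau))\le\frac12(\one+v_t)$, and then, by \eqref{eq:two} and (K),
\[
Z_t\ge c_\tau\,\theta_t([t+\tau,T])\ge\tfrac12c_\tau(v_t-\one)\qquad\text{for a.e.\ }t\le T-\tau .
\]
On the other hand, by \eqref{eq:ric}, the function $n(t)=\sup_{s\ge t}\operatorname{ess\,sup}|v_s|_\infty$ satisfies
$n(t)\le C+C\int_t^T(1+n(s)^2)\,\d s$. So $n(t)\le C$ for $t\ge T-\tau$, if $\tau$ is small enough. We fix such a $\tau$, depending
only on $L,T,d,m$. For every coordinate $k$ we have shown that
\begin{equation}\label{eq:vZ}
0\le v_t^k\le C(1+|Z_t^k|),\qquad \d t\otimes\d\PP\text{-a.e.}
\end{equation}

\smallskip
\textbf{Step 4. A bound for $Z$.} Let $(X^\circ,Y^\circ)$ solve the decoupled system with drift $\mathbf b(s,X^\circ_s,0)$
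and the same initial value. Its Malliavin derivative solves a system \eqref{eq:lin}--\eqref{eq:forcing} with $b_y=0$, so
Gronwall's inequality gives $|Z^\circ_r|_\infty\le C\bar K(r)$. The coefficients are $C$-Lipschitz for $|\cdot|_\infty$,
and the two drift functions differ by at most $L$. Hence $|X-X^\circ|_\infty+|Y-Y^\circ|_\infty\le C$.

Each coordinate of $Y-Y^\circ$ is thus bounded by $C$ and has drift bounded by $C$. Its martingale part therefore has
increments bounded by $C$, and $\E_t\int_t^T|Z^k_s-Z^{\circ,k}_s|^2\d s\le C$. Let $V^i$ be one plus the sum of the $m$
coordinates of $v$ belonging to particle $i$, and let $\bar V=N^{-1}\sum_iV^i$. By \eqref{eq:vZ} and Jensen's inequality,
\begin{equation}\label{eq:bmo}
\E_t\int_t^T(V^i_s)^2\,\d s\le C,\qquad \E_t\int_t^T\bar V_s^2\,\d s\le C .
\end{equation}

\smallskip
\textbf{Step 5. A bound for $\gamma$, uniform in $N$.} In case (b), \eqref{eq:ric}, \eqref{eq:bmo} and Lemma \ref{lem:khas}
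with $w=V=1+\gamma$ give $\gamma\le C$.

In case (a), write each Jacobian as its block-diagonal part plus the rest, for instance $b_x=b_x^0+b_x^1$. Consider
\eqref{eq:ric} with the block-diagonal parts only. Its Picard iterates, started from $0$, increase and stay below $\gamma$.
So they converge to a block-diagonal solution $\Lambda$ with $0\le\Lambda\le\gamma$. Let $w^i$ be one plus the sum of the entries of
its $i$-th block. Then $w^i\le V^i$ and
\[
w^i_t\le C+C\,\E_t\int_t^T(w^i_s)^2\,\d s\le C+C\,\E_t\int_t^TV^i_sw^i_s\,\d s .
\]
By Lemma \ref{lem:khas}, the entries of $\Lambda$ are at most $C$.

The difference $\Xi=\gamma-\Lambda$ has terminal value $g_x^1$ and drift
\[
-(f_y+\gamma b_y)\,\Xi-\Xi\,(b_x^0+b_y^0\Lambda)-\Pi,\qquad
\Pi=f_x^1+f_y^1\Lambda+\gamma(b_x^1+b_y^1\Lambda).
\]
Define $\Phi$ by $\partial_s\Phi_{s,t}=(b^0_x+b^0_y\Lambda_s)\Phi_{s,t}$, $\Phi_{t,t}=I$. It is block diagonal with entries in $[0,C]$.
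Since $0\le\Pi\le CN^{-1}(\one+v)\one^\top$, inequality \eqref{eq:Psi} gives
\begin{equation}\label{eq:harnack}
\Xi_t=\E_t\Big[\Psi_{t,T}\,g_x^1\,\Phi_{T,t}+\int_t^T\Psi_{t,s}\Pi_s\Phi_{s,t}\,\d s\Big]\le\frac CN(\one+v_t)\one^\top .
\end{equation}
The coordinates of $b_yv$ and $f_yv$ belonging to particle $i$ are at most $C(V^i+\bar V)$. By \eqref{eq:harnack}, those of
$\gamma b_yv=\Lambda b_yv+\Xi b_yv$ are at most $C\bar VV^i$. Multiplying \eqref{eq:ric} by $\one$, we obtain
\[
V^i_t\le C+C\,\E_t\int_t^T\bar V_sV^i_s\,\d s .
\]
So $V^i\le C$, by \eqref{eq:bmo} and Lemma \ref{lem:khas}. By \eqref{eq:harnack} again, the entries of $\gamma$ are at most $C$ in
the diagonal blocks and at most $C/N$ elsewhere.

In both cases the bounds do not depend on $t_2$. Hence $\gamma$ exists on $[t_1,T]$, and its column sums are bounded by a constant
$\Gamma_*$. This means that $\|\gamma_t\mathbf z\|\le\Gamma_*\|\mathbf z\|$. The row sums of $\Psi$ are now bounded as well, and
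\eqref{eq:two} gives $|Z_r|_\infty\le C\bar K(r)$.

\smallskip
\textbf{Step 6. Conclusion.} Let $(X',Y')$ be the solution starting from another point $\mathbf x'$ at time $t_1$. By Lemma
\ref{lem:local}(ii), $(X'-X,Y'-Y)$ is bounded by $C'\|\mathbf x'-\mathbf x\|$. By Taylor's formula it solves \eqref{eq:lin} with
$\varrho$ bounded by $C'\|\mathbf x'-\mathbf x\|^2$. Thus \eqref{eq:duhamel} gives
\[
\|U_{t_1}(\mathbf x')-U_{t_1}(\mathbf x)\|\le\Gamma_*\|\mathbf x'-\mathbf x\|+C'\|\mathbf x'-\mathbf x\|^2 ,
\]
with $C'$ independent of $\mathbf x,\mathbf x'$. Subdividing the segment between the two points removes the quadratic term. By
uniqueness, $U_{t_1}(\sum_j1_{A_j}\mathbf x_j)=\sum_j1_{A_j}U_{t_1}(\mathbf x_j)$ for finite $\F_{t_1}$-measurable partitions $(A_j)$. So the
estimate holds for simple initial values, and then on $L^2(\F_{t_1})$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
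We assume \eqref{eq:reduced}.

\textbf{Uniqueness.} Let $(X,Y)$ solve \eqref{eq:main}. Let $(X^i,Y^i)$, $i\le N$, be its copies built from $W$ and the $i$-th
copy of $(\xi,W^1)$, and let $\mu^N_s$ be their empirical measure. The backward equations remain true in the larger filtration,
by independence. So the copies solve the mollified particle system with errors at most $LW_1(\mu^N_s,\mu_s)+\ep$. Given $W$ they are
i.i.d. Hence $\E W_1(\mu_s^N,\mu_s)\to0$ for every $s$, and these expectations are uniformly bounded.

Let $(X',Y')$ be a second solution, and compare both families of copies with the exact solution of the mollified system. By
Proposition \ref{prop:key} and Lemma \ref{lem:local}(ii),
\[
\E\big[|X_s-X'_s|+|Y_s-Y'_s|\big]\le C\ep+o(1)\qquad\text{as }N\to\infty .
\]
As $\ep$ is arbitrary, the two solutions coincide.

\textbf{Existence.} In case (b), Lemma \ref{lem:local}(ii) shows that the solutions of the mollified equations converge uniformly as
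$\ep\to0$, and the limit is a solution.

In case (a) we use monotone iteration, as in \cite{AH,Di}. Let $\E^1$ be the conditional expectation given $W$, and let
$R_t=\zeta_t+\one\int_0^tK(t,s)\,\d W_s$. Let $A$ and $P$ solve the decoupled linear equations
\begin{align*}
A_t&=|R_t|+C\int_0^t(1+A_s+\E^1A_s)\,\d s,\\
P_t&=C\,\E_t\Big[1+A_T+\E^1A_T+\int_t^T\big(1+A_s+P_s+\E^1[A_s+P_s]\big)\,\d s\Big].
\end{align*}
The right side of \eqref{eq:main} is an order-preserving function of $(X,Y)$. By (H1), for large $C$ it maps the set
$\{|X|_\infty\le A,\ |Y|_\infty\le P\}$ into itself. Its iterates started from $(A\one,P\one)$ therefore decrease, and by dominated
convergence their limit is a solution.
\end{proof}

We now turn to unconditional laws and a law-dependent noise coefficient. In the filtration of $W$, with $d=m=1$ and
$\mu_s=\PP_{(X_s,Y_s)}$, consider
\begin{equation}\label{eq:uncond}
\left\{\begin{aligned}
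X_t&=x+\int_0^tb(s,X_s,Y_s,\mu_s)\,\d s+\int_0^t\sigma(s,\mu_s)\,\d B^H_s,\\
Y_t&=g(X_T,\PP_{X_T})+\int_t^Tf(s,X_s,Y_s,\mu_s)\,\d s-\int_t^TZ_s\,\d W_s .
\end{aligned}\right.
\end{equation}
No monotonicity in $y$ or in the law is required.

\smallskip
\textbf{(H3)} $f$ and $g$ are nondecreasing in $x$. The values $b(t,0,0,\mu)$, $f(t,0,0,\mu)$ and $g(0,\nu)$ are bounded by $L$ for all laws.
The Borel function $\sigma$ is $L$-Lipschitz in $\mu$ and takes values in $[1/L,L]$.

\begin{theorem}\label{thm:uncond}
Let $H>1/2$ and suppose that (H1) and (H3) hold. Then \eqref{eq:uncond} has a solution for every $T>0$ and $x\in\R$.
\end{theorem}
\begin{proof}
We follow the fixed point scheme of \cite{CD}. Freeze a $W_1$-continuous flow $\mu$. The frozen coefficients satisfy (H2)(b) with
$\lambda=L$. The reduction \eqref{eq:reduced} leads to the kernel $K^M$ with $M(s)=e^{Ls}\sigma(s,\mu_s)$. By \eqref{eq:K+}, it satisfies (K)
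uniformly in $\mu$, and $\bar K\le CK_H(T,\cdot)$. So the frozen equation has a unique solution, the uniform limit of the solutions of the mollified
equations. Let $I(\mu)$ be its flow of laws.

By (H1), (H3) and the bound on $Z$ in Proposition \ref{prop:key}, the flows $I(\mu)$ have a common bound on their second moments and a common
$W_1$-modulus of continuity. The flows with these two bounds form a convex set, which is compact for $\sup_sW_1$.

Let $R,R'$ be the reduced noise terms for two flows $\mu,\mu'$. By \eqref{eq:K+}, $\E|R_t-R'_t|\le C\sup_sW_1(\mu_s,\mu'_s)$. If $(X',Y')$ is the
reduced solution for $\mu'$, then $(X'+R-R',Y')$ solves the mollified equation for $\mu$ with errors at most
$C(W_1(\mu_s,\mu_s')+|R_s-R'_s|)+\ep$. By Lemma \ref{lem:local}(ii), $I$ is Lipschitz. Schauder's theorem gives a fixed point.
\end{proof}

\section{Sharpness of the horizon and of the order assumptions}

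In this section the initial value is deterministic and the filtration is that of $W$. We allow $W$ to have one or two
components, and $|\cdot|$ is now the Euclidean norm. Fix a smooth, odd, nondecreasing function $\psi$, constant on $[2,\infty)$, with
$\psi(y)=y$ on $[-1,1]$. Our examples reduce to
\begin{equation}\label{eq:S}
S_t=s_0+\int_0^tc(r)\psi(Y_r)\,\d r+\int_0^t\kappa(r)\cdot\d W_r,\qquad Y_t=\E_t[g(S_T)] .
\end{equation}
A single zero of $\kappa$ is enough to destroy solvability.

\begin{lemma}\label{lem:zero}
Let $\kappa\in L^2(0,T)$ be real analytic on $(0,T)$ and not identically zero, with $\kappa(t_1)=0$ for some $t_1\in(0,T)$. Let $g(s)=\tanh s$ or
$g(s)=s$. For every $t_2>t_1$ close enough to $t_1$ there is a step function $c$, vanishing after $t_2$, such that \eqref{eq:S} has no solution for any
$s_0\in\R$.
\end{lemma}
\begin{proof}
Let $t_2<T$ be such that $\kappa\ne0$ on $(t_1,t_2]$. We take $c=-1_{[t_0,t_1)}+n1_{[t_1,t_2)}$, choosing first $n\ge1$ and then
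$t_0\in(0,t_1)$. Suppose that $(S,Y)$ is a solution.

\smallskip
\textbf{Step 1. The equation after $t_1$ keeps $Y_{t_1}$ away from zero.} We have $Y_{t_2}=g_2(S_{t_2})$, where
$g_2(s)=\E g(s+\int_{t_2}^T\kappa\cdot\d W)$ is odd and $g_2'>0$. The equation
\[
u_t+n\psi(u)u_s+\tfrac12|\kappa(t)|^2u_{ss}=0,\qquad u(t_2,\cdot)=g_2,
\]
is uniformly parabolic on each $[t,t_2]$ with $t>t_1$. It has there a unique smooth solution with bounded space derivatives
(apply \cite[Chapter V, Theorem 8.1]{LSU} to $u-g_2$). This solution is odd in $s$, and nondecreasing by the maximum principle. The process
$Y_t-u(t,S_t)$ has drift $-n(\psi(Y)-\psi(u))u_s$, so it vanishes on $(t_1,t_2]$ by Gronwall's inequality. On this interval, therefore,
$S_tY_t\ge0$ and $Z_t=\kappa(t)\gamma_t$, where $\gamma_t=u_s(t,S_t)\ge0$ has drift $-n\psi'(Y_t)\gamma_t^2$.

Put $A_t=2n^{-1}|\kappa(t)|^2\gamma_t+Y_t^2$. While $|Y_t|<1$, its drift is
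\[
4n^{-1}(\kappa\cdot\kappa')\gamma_t-|\kappa|^2\gamma_t^2\le4n^{-2}|\kappa'|^2 .
\]
Moreover $A_t\ge1$ when $|Y_t|\ge1$, and $A_{t_2}\ge c_0/n$ with $c_0=\inf_s(2|\kappa(t_2)|^2g_2'(s)+g_2(s)^2)>0$.
By optional stopping,
\[
A_t\ge\min(1,c_0/n)-4n^{-2}\int_{t_1}^{t_2}|\kappa'(r)|^2\d r,\qquad t\in(t_1,t_2].
\]
Fix $n$ so large that the right side is at least $\rho^2$ for some $\rho\in(0,1/2]$. Then
$|Z_t|\ge n(\rho^2-Y_t^2)/(2|\kappa(t)|)$. As $|\kappa(t)|\le C|t-t_1|$, the quadratic variation of $Y$ is infinite on
$\{|Y_{t_1}|<\rho\}$, so this event is null. Thus
\begin{equation}\label{eq:gap}
|Y_{t_1}|\ge\rho\quad\text{and}\quad S_{t_1}Y_{t_1}\ge0\qquad\text{a.s.}
\end{equation}

\smallskip
\textbf{Step 2. The equation before $t_1$ contradicts \eqref{eq:gap}.} Here $C$ does not depend on $t_0$ or $s_0$. For
$t\in[t_0,t_1)$ put $\tau=t_1-t$, $Q_t=S_t/\tau$ and $N_t=\int_t^{t_1}\kappa\cdot\d W$. Then
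\[
S_{t_1}=N_t-\int_t^{t_1}(\psi(Y_r)-Q_t)\,\d r .
\]
On $\{|Q_t|\le\rho\}$ we have $S_{t_1}(Y_{t_1}-Q_t)\ge0$, by \eqref{eq:gap}. Since $Y$ is a martingale, on this event
\[
\E_t\int_t^{t_1}(\psi(Y_r)-Q_t)(Y_r-Q_t)\,\d r\le\E_t[N_t(Y_{t_1}-Y_t)]\le C\tau^{3/2}.
\]
We used $\E N_t^2\le C\tau^3$ and $\E_t|Y_{t_1}-Y_t|^2\le\E_t|S_T-S_t|^2\le C$.

The function $\phi(z)=(\sqrt{1+4z^2}-1)/4$ is convex and at most $\min(z^2,|z|/2)$. Hence
$(\psi(y)-q)(y-q)\ge\phi(y-q)$ for $|q|\le1/2$, and Jensen's inequality gives $\phi(Y_t-Q_t)\le C\tau^{1/2}$. By continuity, almost surely,
\begin{equation}\label{eq:close}
|Y_t-Q_t|\le C(t_1-t)^{1/4}\qquad\text{for all $t\in[t_0,t_1)$ with }|Q_t|<\rho .
\end{equation}
Now
\[
\d Q_t=\frac{Q_t-\psi(Y_t)}{t_1-t}\,\d t+\frac{\kappa(t)}{t_1-t}\cdot\d W_t .
\]
The integrand of $\d W$ is deterministic and bounded. While $|Q_t|<\rho$ we have $Q_t=\psi(Q_t)$, so the drift is at most $C(t_1-t)^{-3/4}$ in absolute value.
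Choose $t_0$ so close to $t_1$ that the integral of this bound over $[t_0,t_1)$ is less than $\rho/4$.

With positive probability the martingale part of $Q-Q_{t_0}$ stays in $(-\rho/4,\rho/4)$. Independently, $Q_{t_0}$ is a non-degenerate Gaussian variable, so
$|Q_{t_0}|<\rho/4$ with positive probability. On the intersection of these events, $|Q_t|\le3\rho/4$ for all $t\in[t_0,t_1)$. Then
$|Y_{t_1}|\le3\rho/4$ by \eqref{eq:close}, which contradicts \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:nonex}
In each of the following cases, the equation has no solution for any initial value $X_0=x$.
\begin{itemize}
\item[(i)] $H<1/2$, $\lambda T\ge\ell_H$, and, for a suitable bounded function $\beta$,
\[
\d X_t=(-\lambda X_t+\beta(t)Y_t)\,\d t+\d B^H_t,\qquad Y_t=\E_t[\tanh X_T].
\]
\item[(ii)] $H>1/2$, $T>0$ is arbitrary, $B^H$ is a two-dimensional fractional Brownian motion with independent components, and, for a
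suitable matrix $A$ and bounded $\R^2$-valued function $\beta$,
\[
\d X_t=(AX_t+\beta(t)Y_t)\,\d t+\d B^H_t,\qquad Y_t=\E_t[\tanh X^1_T].
\]
\item[(iii)] $H>1/2$, $T>0$ is arbitrary, and the equation is \eqref{eq:main} with $d=m=1$ and $g(x)=x$, for suitable $b(t,x,y)$ and $f(t,x)$ satisfying (H1).
\end{itemize}
\end{theorem}
\begin{proof}
In each case $c$ is the function given by Lemma \ref{lem:zero}. In (i) and (ii), $|Y|\le1$, so $Y=\psi(Y)$.

(i) Let $M(t)=e^{\lambda(t-T)}$ and $\kappa=K^M(T,\cdot)$, which has a zero by Lemma \ref{lem:kernel}. Take $\beta=c/M$. Then
$\d(MX)=cY\,\d t+M\,\d B^H$. Hence $X_T=S_T$, where $S$ is defined by the first equation in \eqref{eq:S} with $s_0=M(0)x$. So a solution would solve
\eqref{eq:S}.

(ii) Let $t_1=T/2$. The entire function $z\mapsto\int_{t_1}^Te^{zu}u^\alpha(u-t_1)^{\alpha-1}\d u$ is of exponential type, and its logarithm is strictly
convex on $\R$. By Hadamard's factorisation theorem it has a zero $z\in\mathbb C$. Identify $\R^2$ with $\mathbb C$, and put $M(t)=e^{z(t-T)}$,
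$Ax=-zx$ and $\beta=c/M$. As in (i), $X_T^1=\operatorname{Re}X_T=S_T$, now with
$\kappa=(\operatorname{Re}K^M(T,\cdot),-\operatorname{Im}K^M(T,\cdot))$. By \eqref{eq:K+}, $\kappa(t_1)=0$, and $\kappa(s)\ne0$ for $s<T$ close to $T$.

(iii) Let $t_1=T/2$, $M(t)=1-q(T-t)$ and $\kappa=K^M(T,\cdot)$. By \eqref{eq:K+}, we can choose $q>0$ with $\kappa(t_1)=0$, and $\kappa(s)>0$ for $s<T$ close to $T$. The increasing
function $M$ must change sign in $(t_1,T)$, so $M<0$ on $[0,t_2]$ for $t_2$ close to $t_1$. Take
\[
b(t,x,y)=\frac{c(t)\psi(y)-qx}{M(t)}\,1_{\{t\le t_2\}},\qquad f(t,x)=-qx\,1_{\{t>t_2\}} .
\]
Integration by parts gives
\[
X_T-q\int_{t_2}^TX_s\,\d s=M(0)x+\int_0^{t_2}c(s)\psi(Y_s)\,\d s+\int_0^TM(s)\,\d B^H_s=S_T .
\]
Thus $Y_t=\E_t[S_T]$ for $t\le t_2$. Since $c$ vanishes after $t_2$, this again yields a solution of \eqref{eq:S}.
\end{proof}

With $Y$ replaced by $\psi(Y)$, the equation in (i) satisfies (H1) and (H2)(b). Together with Theorem \ref{thm:main}, this gives an exact criterion.

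\begin{corollary}
All equations \eqref{eq:main} satisfying (H1) and (H2)(b) are solvable if and only if $\lambda T<\ell_H$. In that case their solutions are unique.
\end{corollary}

\begin{remark}\label{rem:BM}
If $B^H$ is replaced by a Brownian motion, the equations in (i) and (ii) have exactly one solution. Indeed, $(MX,Y)$ then solves a Markovian FBSDE with bounded
Lipschitz coefficients and the continuous invertible diffusion matrix $M(t)$, to which \cite{De02} applies.
\end{remark}

Order-preserving systems are solvable for every $T$, because the monotone iteration above does not use the sign of $K$. For them it is uniqueness that is lost.

\begin{theorem}\label{thm:nonuniq}
Let $H<1/2$ and $\lambda T>\ell_H$. There are bounded functions $a\ge-\lambda$ and $\beta\ge0$ such that
\begin{equation}\label{eq:many}
\d X_t=(a(t)X_t+\beta(t)\psi(Y_t))\,\d t+\d B^H_t,\qquad Y_t=\E_t[\tanh X_T],
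\end{equation}
which satisfies (H1) and (H2)(a), has a continuum of solutions for every initial value $x\in\R$.
\end{theorem}
\begin{proof}
\textbf{Step 1. A kernel vanishing on an interval.} Let $M_0(t)=e^{\lambda(t-T)}$ and
$h(s)=K^{M_0}(T,s)/(c_Hs^\alpha)$. This function is analytic, positive near $T$, and negative somewhere by Lemma \ref{lem:kernel}. Near
$t_1=\sup\{s:h(s)<0\}$ we can therefore write
\[
-h(s)=\sum_{j\ge k}h_j(t_1-s)^j,\qquad k\ge1,\quad h_k>0 .
\]
For $t_0<t_1$ close to $t_1$, define on $[t_0,T]$
\[
J(u)=\sum_{j\ge k}\frac{h_j\,j!}{\Gamma(j+\alpha+1)\Gamma(1-\alpha)}\big((t_1-u)^+\big)^{j+\alpha},\qquad M(u)=M_0(u)+u^\alpha J(u),
\]
where $\Gamma$ is the Gamma function. The Beta integral gives $\int_s^{t_1}J'(u)(u-s)^{-\alpha}\d u=h(s)$ on $[t_0,t_1]$. So, by \eqref{eq:K-},
$\kappa:=K^M(T,\cdot)$ vanishes on $[t_0,t_1]$.

Since $h_k>0$, the quotient $M/M_0$ is nonincreasing on $[t_0,T]$ when $t_0$ is close enough to $t_1$. We extend $M$ to $[0,t_0]$ by keeping this quotient
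constant. Then $M$ is positive and Lipschitz, $M(T)=1$, and $a:=-M'/M\ge-\lambda$. Also $\kappa(s)\to\infty$ as $s\downarrow0$. Hence
$S:=M(0)x+\int_0^{t_0}\kappa\,\d W$ has a positive density.

\smallskip
\textbf{Step 2. The solutions.} Let $g_1(s)=\E\tanh(s+\int_{t_1}^T\kappa\,\d W)$. Choose $n$ with $n(t_1-t_0)g_1'(0)>1$, and put
$\beta=n1_{[t_0,t_1]}/M$. The forward equation gives
\[
X_T=S+n\int_{t_0}^{t_1}\psi(Y_t)\,\d t+\int_{t_1}^T\kappa\,\d W .
\]
So every $\F_{t_0}$-measurable $\eta$ with $\eta=g_1(S+n(t_1-t_0)\eta)$ yields a solution of \eqref{eq:many} with $Y=\eta$ on $[t_0,t_1]$.

Let $y^+(s)$ and $y^-(s)$ be the largest and smallest roots of $y=g_1(s+n(t_1-t_0)y)$. They are nondecreasing in $s$, hence Borel. As $g_1$ is odd and bounded, the choice of $n$ gives
$y^-(s)<0<y^+(s)$ for $s$ in an open interval around $0$. For $r$ in this interval, the variables
$\eta=y^+(S)1_{\{S>r\}}+y^-(S)1_{\{S\le r\}}$ give pairwise different solutions.
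\end{proof}

\begin{remark}
We do not decide uniqueness under (H2)(a) at $\lambda T=\ell_H$. All our counterexamples have a drift which is affine and unbounded in $x$, and the scalar one for $H>1/2$ has unbounded $f$ and
$g$. Whether these features can be removed is left open. Coefficients depending on $Z$, or on the Malliavin term in the general adjoint equation of \cite{BJ}, are not treated here.
\end{remark}

\section{Mean-field game with a fractional common noise}

Let $\mathcal U$ be the set of progressive processes with values in $[-1,1]^d$, identified when equal $\d t\otimes\d\PP$-a.e. A player using $u\in\mathcal U$ has the state
\[
X^u_t=\zeta_t+\int_0^t\big(a(s)X^u_s+\beta(s)u_s\big)\,\d s+\one B^H_t .
\]
Suppose that the population uses $w\in\mathcal U$, and let $\nu^w_t$ be the law of $X^w_t$ given $B^H$. The player's reward is
\[
J(u,w)=\E\Big[\int_0^T\Big(F(t,X^u_t,\nu^w_t)-\frac12u_t\cdot u_t\Big)\d t+G(X^u_T,\nu^w_T)\Big].
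\]
A control $u^*$ is an \emph{equilibrium} if it maximises $J(\cdot,u^*)$ over $\mathcal U$. We assume:

\smallskip
\textbf{(H4)} $a\ge-\lambda$ and $\beta\ge0$ are bounded Borel functions. The Borel functions $F,G$ are differentiable in $x$ and bounded by
$L(1+|x|^2+\int|x'|^2\nu(\d x'))$ in absolute value. The gradients $\partial_xF$ and $\partial_xG$ are $L$-Lipschitz and nondecreasing in $(x,\nu)$, and bounded by $L$ at $(0,\delta_0)$.

\smallskip
Let $\pi$ be the projection on $[-1,1]^d$. The adjoint process is
\[
P^{u,w}_t=\E_t\Big[e^{\int_t^Ta}\,\partial_xG(X^u_T,\nu^w_T)+\int_t^Te^{\int_t^sa}\,\partial_xF(s,X^u_s,\nu^w_s)\,\d s\Big].
\]
Although $J(\cdot,w)$ need not be concave, Pontryagin's condition turns out to be sufficient.

\begin{theorem}\label{thm:game}
If (H4) holds and $\lambda T<\ell_H$, the game has exactly one equilibrium, and it is the only $u\in\mathcal U$ with $u=\pi(\beta P^{u,u})$. If $\lambda T>\ell_H$,
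some game satisfying (H4) has a continuum of equilibria.
\end{theorem}
\begin{proof}
The gradient of $J(\cdot,w)$ in $L^2(\d t\otimes\d\PP)$ is $\beta P^{u,w}-u$, and it is Lipschitz in $u$, uniformly in $w$. So, for a small $\ep\in(0,1]$, the projected gradient step
\[
\mathcal S(u,w)=\pi\big((1-\ep)u+\ep\beta P^{u,w}\big)
\]
satisfies $J(\mathcal S(u,w),w)\ge J(u,w)$. By (H4), $\mathcal S$ is nondecreasing in $(u,w)$. The equation $u=\mathcal S(u,u)$ is equivalent to the first order condition
$u=\pi(\beta P^{u,u})$, which every equilibrium satisfies. For such a $u$, the pair $(X^u,P^{u,u})$ solves \eqref{eq:main} with
\[
b=ax+\beta\pi(\beta y),\qquad f=\partial_xF+ay,\qquad g=\partial_xG .
\]
These coefficients satisfy (H1) and (H2)(a). Let $\lambda T<\ell_H$. By Theorem \ref{thm:main} there is at most one such $u$.

We conclude by a sandwich argument, as for supermodular games \cite{MR}. The iterates $\underline u^n$ and $\overline u^n$ of $u\mapsto\mathcal S(u,u)$, started from $-\one$ and $\one$, converge
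monotonically to fixed points, hence to the same $u^*$. Given $u\in\mathcal U$, put $u^0=u$ and $u^{n+1}=\mathcal S(u^n,u^*)$. By induction,
$\underline u^n\le u^n\le\overline u^n$. Therefore
\[
J(u,u^*)\le J(u^n,u^*)\longrightarrow J(u^*,u^*),
\]
and $u^*$ is an equilibrium.

Now let $\lambda T>\ell_H$. Take $d=1$, $\zeta=x$, and $a,\beta,M,n$ from the proof of Theorem \ref{thm:nonuniq}. Let $F=0$ and
$G(x,\nu)=n^{-1}x\tanh(\int x'\nu(\d x'))$. For a solution $(X,Y)$ of \eqref{eq:many}, put $w=Y1_{[t_0,t_1]}$. Then $X^w=X$, $\nu^w_t=\delta_{X_t}$ and
$P^{u,w}=MY/n$ for all $u$. Hence $w=\pi(\beta P^{w,w})$. Here $J(\cdot,w)$ is concave, so $w$ is an equilibrium. The solutions constructed in Theorem \ref{thm:nonuniq} give pairwise different $w$.
\end{proof}

\end{document}
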